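\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Equilibria in the Deep Linear Network]{A short proof of the equilibrium theorem for the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37N40, 26B25, 15A18, 68T07}
\keywords{Deep linear network, Entropic regularization, Logarithmic convexity}

\begin{abstract}
We give a short proof of a theorem of Chen, Kotwal and Menon on the free energy $F_\beta=E-\beta^{-1}S_N$ of the deep linear network with a spectral energy $E$: there is exactly one equilibrium, its singular values are equal, and it minimizes $F_\beta$. The conditions on $E$ used in the original proof are made explicit and weakened.

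After one cancellation, each quotient in the entropy formula is a linear function divided by a log-convex integral. This makes the entropy concave, and symmetry then reduces the theorem to one variable. No Hessian is computed, and no expansion at repeated singular values is needed. The same argument covers finite and infinite depth.
\end{abstract}

\maketitle

\section{Overview}

\subsection{Background}
A deep linear network (DLN) of depth $N$ and width $d$ represents a $d\times d$ matrix as a product $X=W_N\cdots W_1$. Arora, Cohen and Hazan used this model to study the effect of depth on training~\cite{ACH}. For balanced initial data, the product $X$ follows a Riemannian gradient flow~\cite{BRTW}. Menon and Yu assigned an entropy to $X$, the logarithm of the volume of its balanced factorizations, and computed it in terms of singular values~\cite{MY} (see~\cite{CNK} for complex and quaternionic networks).

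Chen, Kotwal and Menon used this entropy as a regularizer~\cite{CKM}. Their main theorem says that the singular values coincide at equilibrium, unlike the eigenvalues of a random matrix, which repel. Their proof rests on explicit first and second derivatives of the entropy. Our aim is to obtain the theorem without these calculations.

\subsection{Entropic regularization}
Throughout, $N,d\ge2$ and $\beta>0$. The singular values of an invertible matrix lie in the chamber
\[
\mathcal S_d=\{\sigma\in\mathbb R^d:\ \sigma_1\ge\cdots\ge\sigma_d>0\}.
\]
Up to an additive constant, which plays no role, the entropy of~\cite[Theorem~4]{MY} is
\begin{equation}\label{eq:entropy}
S_N(\sigma)=\frac12\sum_{1\le i<j\le d}
\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}},
\end{equation}
extended by continuity to repeated singular values.

\begin{definition}[\cite{CKM}]\label{def:spectral}
A \emph{spectral energy} is a function
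\[
E(\sigma)=g\big(H(\sigma)\big),\qquad H(\sigma)=\sum_{i=1}^d f(\sigma_i),
\]
with $f:(0,\infty)\to\mathbb R$ convex and $g:\mathbb R\to\mathbb R$ nondecreasing. We take $f$ and $g$ to be differentiable, so that the gradient flow is defined.
\end{definition}

The free energy is $F_\beta=E-\beta^{-1}S_N$, and its gradient flow on the chamber is
\[
\dot\sigma_i=-N\sigma_i^{2-2/N}\,\partial_iF_\beta(\sigma),\qquad i=1,\dots,d.
\]
An \emph{equilibrium} is therefore a point of $\mathcal S_d$ at which the Euclidean gradient $\nabla F_\beta$ vanishes. Write $\one=(1,\dots,1)$ and
\[
L(s)=g'\big(d\,f(s)\big)f'(s),\qquad
\kappa=\frac{d-1}{2\beta}\Big(1-\frac1N\Big)>0.
\]
In this notation the balance equation of~\cite{CKM} reads
\begin{equation}\label{eq:balance}
L(s)=\frac{\kappa}{s},\qquad s>0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $E$ be a spectral energy. If $(N,d)=(2,2)$, assume that no solution of~\eqref{eq:balance} has a neighborhood on which $f$ is affine.
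\begin{enumerate}
\item[(a)] The equilibria of $F_\beta$ are exactly the points $s\one$ such that $s$ solves~\eqref{eq:balance}.
\item[(b)] Suppose that $L$ is nondecreasing and is positive somewhere. Then~\eqref{eq:balance} has a unique solution $\sigma_\star$. The point $\sigma_\star\one$ is the unique equilibrium, and the unique minimizer, of $F_\beta$ on $\mathcal S_d$.
\end{enumerate}
\end{theorem}

In terms of matrices, the minimizers in (b) are the products $\sigma_\star Q$ with $Q$ orthogonal.

\begin{remark}[Hypotheses]
Part (b) is~\cite[Theorem~1.2]{CKM}. The statement there lists no conditions beyond Definition~\ref{def:spectral}, but it is false without some. The proof there uses $\kappa>0$, $g''\ge0$, $L'>0$ and $L(s)\to\infty$ as $s\to\infty$ (see the proof of~\cite[Lemma~6.3]{CKM}). It also uses a strict inequality which, for $(N,d)=(2,2)$, calls for strict convexity of $f$. These conditions imply ours. Note that $L$ is nondecreasing whenever $g$ is convex, since $g(d\,f(s))$ is then convex. We show in Section~\ref{subsec:hyp} that our proof applies to every spectral energy for which the conclusion of (b) is true.
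\end{remark}

\begin{remark}[Infinite depth]
The renormalized entropy $S_\infty$ is obtained by replacing the denominator in~\eqref{eq:entropy} with $\log\sigma_i^2-\log\sigma_j^2$. All our statements and proofs include $N=\infty$, with $1/N=0$ and with equilibria again defined by $\nabla F_\beta=0$.
\end{remark}

\subsection{Concavity of the entropy}
Call a function on $(0,\infty)^d$ \emph{symmetric} if it is invariant under permutations of the coordinates. We deduce Theorem~\ref{thm:main} from the following form of~\cite[Theorem~1.9]{CKM}, which we also prove from the definitions.

\begin{theorem}\label{thm:concave}
The entropy $S_N$ extends to a smooth, symmetric, concave function on $(0,\infty)^d$. It is strictly concave unless $(N,d)=(2,2)$.
\end{theorem}

The idea is to cancel $a-b$ before doing anything else:
\begin{equation}\label{eq:cancel}
\frac{a^2-b^2}{a^{2/N}-b^{2/N}}
=\frac N2\cdot\frac{a+b}{\int_0^1\big(ta+(1-t)b\big)^{2/N-1}\,dt}
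\qquad(N<\infty).
\end{equation}
The numerator is log-concave. The denominator is log-convex because the exponent $2/N-1$ is not positive.

The tools are classical. The quotient in~\eqref{eq:cancel} is a constant times a power of a Stolarsky mean~\cite{St}. Losonczi and P\'ales~\cite{LP} determined which of these means are superadditive, or equivalently concave, and Chu and Zhang~\cite{CZ} determined which are Schur-concave. We therefore claim no novelty for the two-variable inequality. Averages of a convex function over an interval were studied as functions of the endpoints in~\cite{EP}, and the fact that integration preserves log-convexity is familiar from Artin's treatment of the gamma function~\cite{Ar}. The use of symmetry together with convexity is suggested in~\cite[Remark~6.4]{CKM} for strictly convex $f$, where it relies on the Hessian analysis of that paper. Our contribution is the observation that~\eqref{eq:cancel} replaces this analysis. None of the results just cited is assumed below.

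\subsection{Organization of the paper}
Section~\ref{sec:concave} proves Theorem~\ref{thm:concave}, and Section~\ref{sec:equilibria} proves Theorem~\ref{thm:main}. Section~\ref{sec:discussion}, which is not needed for either proof, compares the argument with the original one and discusses the hypotheses and the mean-field equation.

\section{Proof of Theorem~\ref{thm:concave}}\label{sec:concave}

\subsection{Overview}
We write $S_N$ as a sum of concave terms and then identify a term that gives strictness.

\subsection{Decomposition of the entropy}
Set $\gamma=1-2/N\in[0,1]$ and
\begin{equation}\label{eq:I}
I(a,b)=\int_0^1\big(ta+(1-t)b\big)^{-\gamma}\,dt,\qquad a,b>0.
\end{equation}
This function is positive and smooth, and the substitution $t\mapsto1-t$ shows that it is symmetric.

\begin{lemma}\label{lem:split}
There is a constant $C=C(N,d)$ such that
\begin{equation}\label{eq:split}
S_N(\sigma)=C+\frac12\sum_{i<j}\Big(\log(\sigma_i+\sigma_j)-\log I(\sigma_i,\sigma_j)\Big).
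\end{equation}
\end{lemma}

\begin{lemma}\label{lem:logconvex}
The function $\log I$ is convex on $(0,\infty)^2$, and strictly convex if $N>2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
The right side of~\eqref{eq:split} is smooth and symmetric on $(0,\infty)^d$. Each term $\log(\sigma_i+\sigma_j)$ is concave, and so is each term $-\log I(\sigma_i,\sigma_j)$ by Lemma~\ref{lem:logconvex}.

For strictness, consider a segment with direction $v$, and choose $i$ with $v_i\ne0$. If $N>2$, then $-\log I(\sigma_i,\sigma_j)$ is strictly concave along the segment for any $j\neq i$. If $d\ge3$, choose $j,k$ so that $i,j,k$ are distinct. Since
\[
2v_i=(v_i+v_j)+(v_i+v_k)-(v_j+v_k),
\]
the sum of some two coordinates is nonconstant along the segment, and its logarithm is strictly concave there.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
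The fundamental theorem of calculus gives $a^{2/N}-b^{2/N}=\frac2N(a-b)I(a,b)$ for finite $N$, and $\log a^2-\log b^2=2(a-b)I(a,b)$ for $N=\infty$. Cancelling $\sigma_i-\sigma_j$ in~\eqref{eq:entropy} proves~\eqref{eq:split} for distinct singular values. The right side of~\eqref{eq:split} is continuous, so it is also the required extension.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconvex}]
For $x,y\in(0,\infty)^2$, put $x_t=tx_1+(1-t)x_2$ and $y_t=ty_1+(1-t)y_2$ for $0<t<1$. The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:key}
I\Big(\frac{x+y}2\Big)=\int_0^1\Big(\frac{x_t+y_t}2\Big)^{-\gamma}dt
\le\int_0^1x_t^{-\gamma/2}y_t^{-\gamma/2}\,dt\le\sqrt{I(x)I(y)}.
\end{equation}
If $x\ne y$, then $x_t=y_t$ for at most one $t$, so the first inequality is strict when $\gamma>0$. Since $\log I$ is continuous, it suffices to check convexity and strict convexity at midpoints.
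\end{proof}

\section{Equilibria of Free Energy}\label{sec:equilibria}

\subsection{Overview}
We regard $F_\beta$ as a symmetric differentiable function on $(0,\infty)^d$. Each point $\sigma$ is compared with $m\one$, where
\[
m=\frac{\sigma_1+\cdots+\sigma_d}{d}.
\]
This reduces the theorem to the study of $\varphi(s)=F_\beta(s\one)$ for $s>0$.

\subsection{Equilibria}

\begin{lemma}\label{lem:average}
If $G$ is differentiable, symmetric and convex on $(0,\infty)^d$, then
\[
\nabla G(\sigma)\cdot(\sigma-m\one)\ \ge\ G(\sigma)-G(m\one)\ \ge\ 0.
\]
The last inequality is strict if $G$ is strictly convex and $\sigma\ne m\one$.
\end{lemma}

\begin{lemma}\label{lem:ray}
For all $s>0$ and $i=1,\dots,d$,
\[
\partial_iF_\beta(s\one)=\frac{\varphi'(s)}d=L(s)-\frac\kappa s.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:average} applies to $H$ and, by Theorem~\ref{thm:concave}, to $-S_N$.

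(a) By Lemma~\ref{lem:ray}, $s\one$ is an equilibrium exactly when $s$ solves~\eqref{eq:balance}. Now let $\sigma\in\mathcal S_d$ with $v=\sigma-m\one\ne0$. If $(N,d)\ne(2,2)$, then $-S_N$ is strictly convex. Since $g'\ge0$, Lemma~\ref{lem:average} gives
\[
\nabla F_\beta(\sigma)\cdot v
=g'\big(H(\sigma)\big)\,\nabla H(\sigma)\cdot v-\beta^{-1}\nabla S_N(\sigma)\cdot v>0,
\]
so $\sigma$ is not an equilibrium.

If $(N,d)=(2,2)$, then $S_2=\frac12\log(\sigma_1+\sigma_2)$, and the equilibrium equations are $g'(H(\sigma))f'(\sigma_i)=\kappa/m$ for $i=1,2$. They force $f'(\sigma_1)=f'(\sigma_2)$, so $f$ is affine on $[\sigma_2,\sigma_1]$. Hence $H(\sigma)=2f(m)$ and $f'(\sigma_i)=f'(m)$. Thus $m$ solves~\eqref{eq:balance} and $f$ is affine near $m$, contrary to hypothesis.

(b) Since $L$ is nondecreasing, $L(s)-\kappa/s$ is strictly increasing and is negative for small $s$. Since $L$ is also positive somewhere, $L(s)-\kappa/s$ is positive for large $s$. By Lemma~\ref{lem:ray} and the intermediate value property of derivatives, it has exactly one zero $\sigma_\star$, and
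\begin{equation}\label{eq:sign}
\varphi'<0\ \text{ on }(0,\sigma_\star),\qquad \varphi'>0\ \text{ on }(\sigma_\star,\infty).
\end{equation}
By (a), $\sigma_\star\one$ is the unique equilibrium. For every $\sigma\in(0,\infty)^d$, Lemma~\ref{lem:average} gives $H(\sigma)\ge H(m\one)$ and $S_N(\sigma)\le S_N(m\one)$. As $g$ is nondecreasing, these inequalities and~\eqref{eq:sign} yield
\[
F_\beta(\sigma)\ge\varphi(m)\ge\varphi(\sigma_\star).
\]
Thus $\sigma_\star\one$ is a minimizer. Any minimizer on $\mathcal S_d$ therefore minimizes $F_\beta$ on the open set $(0,\infty)^d$, so it is an equilibrium and equals $\sigma_\star\one$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The first inequality says that $G$ lies above its tangent plane at $\sigma$. The second is Jensen's inequality for the $d$ cyclic shifts of $\sigma$, whose average is $m\one$. These shifts are not all equal when $\sigma\ne m\one$.
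\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
By symmetry the $d$ partial derivatives of $F_\beta$ at $s\one$ are equal, and their sum is $\varphi'(s)$. Since $I(s,s)=s^{-\gamma}$, each of the $\binom d2$ pairs in~\eqref{eq:split} contributes $(1-1/N)\log s$ plus a constant to $S_N(s\one)$. Hence
\[
\varphi(s)=g\big(d\,f(s)\big)-d\,\kappa\log s+\text{const},
\]
and differentiation gives the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}
The proof in~\cite{CKM} draws on nine lemmas (Lemmas 3.1, 4.1--4.5 and 6.1--6.3 there). They compute the gradient and Hessian of $S_N$, expand both at repeated singular values, determine the signs of the Hessian entries by hyperbolic inequalities, examine the determinants of $2\times2$ blocks, and compare components of the gradient by a trapezoid estimate. Here~\eqref{eq:cancel} removes the singularities, \eqref{eq:key} replaces the estimates, and the constant $\kappa$ is read off from the scaling of $S_N$.

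This also bypasses a step that needs repair. The proof of~\cite[Lemma~4.4]{CKM} asserts, without details, that the determinant of a block increases from a positive value as the larger singular value grows with the smaller one fixed. That cannot hold as written, because the entries of the block, given in~\cite[(4.9)--(4.10)]{CKM}, all tend to zero in this limit. Theorem~\ref{thm:concave} confirms the strict concavity that the step was meant to establish.

\subsection{The hypotheses}\label{subsec:hyp}
Definition~\ref{def:spectral} alone gives neither existence nor uniqueness. If $f(s)=1/s$ and $g(u)=u$, then $L<0$ and there is no equilibrium. If $f(s)=s^2$ and $g(u)=\frac12d\,\kappa\log u$ for $u\ge d$, continued by its tangent line for $u<d$, then every $s\ge1$ solves~\eqref{eq:balance}. The cases $N=1$ and $d=1$ must also be excluded: the entropy is then constant, and $E=\sum_i\sigma_i^2$ has no equilibrium.

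The extra condition for $(N,d)=(2,2)$ is necessary. If $f$ is affine near a solution $s$ of~\eqref{eq:balance}, then near $(s,s)$ the free energy depends only on $\sigma_1+\sigma_2$. Hence $(s+\varepsilon,s-\varepsilon)$ is an equilibrium for all small $\varepsilon>0$. This happens for the nuclear norm $E=\sigma_1+\sigma_2$.

Finally, the assumption on $L$ was used only to find a zero $\sigma_\star$ of $\varphi'$ satisfying~\eqref{eq:sign}, and~\eqref{eq:sign} is itself necessary. Indeed, if $\sigma_\star$ is the only solution of~\eqref{eq:balance}, then $\varphi'$ has constant sign on each side of $\sigma_\star$. If $\sigma_\star\one$ is also a minimizer, these signs must be those in~\eqref{eq:sign}. Thus, for $N,d\ge2$, the proof applies to every spectral energy for which the conclusion of~\cite[Theorem~1.2]{CKM} holds.

\subsection{Mean-field limit}
For $E=p^{-1}\sum_i\sigma_i^p$ with $p\ge1$, a formal limit in~\cite[\S8.3]{CKM} leads to an equation for a probability measure $\mu$ on $(0,\infty)$. In our notation it is
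\begin{equation}\label{eq:meanfield}
x^{p-1}=\int_0^\infty\Big(\frac1{x+y}-\partial_x\log I(x,y)\Big)\,\mu(dy),
\end{equation}
which we impose for $x$ in the support of $\mu$. It is asked there whether a solution can be other than a point mass. Lemma~\ref{lem:logconvex} shows that it cannot.

Differentiating~\eqref{eq:I} gives $0\le-\partial_x\log I\le\gamma/x$, so the integral is finite. By the lemma, the integrand is strictly decreasing in $x$, while the left side of~\eqref{eq:meanfield} is nondecreasing. The support of $\mu$ is therefore a single point. At $y=x$ the integrand equals $(1-1/N)/x$, so the unique solution is the point mass at $(1-1/N)^{1/p}$.

\end{document}
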